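# Robinson's implicit function theorem from one inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short self-contained proof of Dontchev's extension of Robinson's implicit function theorem. The theorem concerns an inclusion $x\in\mathbf M(h(p,x))$ in a complete metric space, where $h$ is continuous at the reference point, $\mathbf M$ has a single-valued Lipschitz localization, and the Lipschitz moduli of $\mathbf M$ and of $h$ in $x$ have product less than one. One inequality for the residual localizes the problem, makes minimizing sequences converge, and gives uniqueness and the stability estimate. No fixed point theorem, invariant ball or iteration is used.

**Keywords:** implicit function, strong regularity, generalized equation, residual, error bound.

## 1. The theorem of Robinson

Let $S:Y\rightrightarrows X$ be a set-valued mapping between topological spaces. Its *inverse* is given by $S^{-1}(x)=\{y\mid x\in S(y)\}$.

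**Definition 1.1** (single-valued localization) *Let $\bar x\in S(\bar y)$. A single-valued localization of $S$ around $(\bar y,\bar x)$ is a function $s:V\to U$, where $V$ and $U$ are neighborhoods of $\bar y$ and $\bar x$, such that $S(y)\cap U=\{s(y)\}$ for every $y\in V$.*

Two such localizations that are continuous at $\bar y$ agree near $\bar y$.

Robinson (1980) studied localizations of this kind for the solutions of a variational inequality
$$f(p,x)+N_C(x)\ni 0. \tag{1}$$
Here $X$ is a Banach space, $P$ is a topological space, $f:P\times X\to X^*$, and $N_C$ is the normal cone mapping of a nonempty closed convex set $C\subset X$. Suppose that $\bar x$ solves (1) for $p=\bar p$. His hypotheses are:

(R1) *Near $(\bar p,\bar x)$ the Fréchet derivative $\nabla_xf$ exists, and $f$ and $\nabla_x f$ are continuous.*

(R2) *With $g(x)=f(\bar p,\bar x)+\nabla_xf(\bar p,\bar x)(x-\bar x)$, the mapping $(g+N_C)^{-1}$ has a single-valued localization around $(0,\bar x)$ with Lipschitz constant $L$.*

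**Theorem 1.1** (Robinson, 1980) *Assume (R1) and (R2), and let $\varepsilon>0$. Then the solution mapping of (1) has a single-valued localization $x(\cdot)$ around $(\bar p,\bar x)$ such that, for all $p,q$ in its domain,*
$$\|x(p)-x(q)\|\le (L+\varepsilon)\,\|f(p,x(p))-f(q,x(p))\|. \tag{2}$$

Dontchev (2003, Theorem 2.1) derived this from a purely metric statement, which is Theorem 2.1 below. Like Robinson, he shows that an auxiliary function maps a ball into itself and is a contraction there, invokes Banach's principle, and then compares fixed points for different parameters. Further developments can be found in Dontchev and Rockafellar (2009, 2014). For the alternative route through metric regularity and the Lyusternik–Graves theorem, see Ioffe (2015).

The contraction argument is the simplest earlier proof known to us. It leaves existence to Banach's principle, and treats the stability estimate as a separate, final step. We prove the estimate first, for approximate solutions, and find that existence then needs only one more line of computation and a passage to the limit.

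The devices involved are classical. Boyd and Wong (1968) proved Banach's principle for a contraction $T$ with constant $k$ by studying the small values of $d(x,Tx)$. Joseph and Kwack (1999) used the observation that the infimum of this function must be zero. Palais (2007) based his proof on the inequality
$$(1-k)\,d(x,x')\le d(x,Tx)+d(x',Tx'),$$
of which our inequality (4) is a two-space version. When one residual vanishes, (4) is the usual estimate behind the stability of strong subregularity; see Cibulka, Dontchev and Kruger (2017). Minimizing a residual, with a lower bound that keeps the minimizer inside the domain, is a familiar way to prove the inverse function theorem in finite dimensions, as in Spivak (1965). Our contribution is to arrange these ideas so that one inequality carries the whole local, parametric theorem.

## 2. The metric extension

Let $X$ and $Y$ be metric spaces and $P$ a topological space. For $\mathbf M:Y\rightrightarrows X$ with $\bar x\in\mathbf M(\bar y)$, the modulus $\operatorname{lip}\mathbf M(\bar y\,|\,\bar x)$ is the infimum of the Lipschitz constants of single-valued localizations of $\mathbf M$ around $(\bar y,\bar x)$. For $h:P\times X\to Y$, the modulus $\operatorname{lip}_xh(\bar p,\bar x)$ is the infimum of all $\lambda\ge0$ such that $h(p,\cdot)$ has Lipschitz constant $\lambda$ on a fixed neighborhood of $\bar x$ for all $p$ near $\bar p$. The infimum of the empty set is $\infty$. These definitions are equivalent to those given by upper limits in Dontchev (2003).

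**Theorem 2.1** (Dontchev, 2003) *Let $X$ be a complete metric space, $Y$ a metric space and $P$ a topological space. Let $\mathbf M:Y\rightrightarrows X$ with $\bar x\in\mathbf M(\bar y)$, and let $h:P\times X\to Y$ be continuous at $(\bar p,\bar x)$ with $h(\bar p,\bar x)=\bar y$. Suppose that*
$$\operatorname{lip}\mathbf M(\bar y\,|\,\bar x)<\gamma,\qquad \operatorname{lip}_xh(\bar p,\bar x)<\lambda<\gamma^{-1}.$$
*Then $\mathbf N(p):=\{x\in X\mid x\in\mathbf M(h(p,x))\}$ has a single-valued localization $x(\cdot)$ around $(\bar p,\bar x)$ such that, for all $p,q$ in its domain,*
$$d_X(x(p),x(q))\le(\gamma^{-1}-\lambda)^{-1}\,d_Y\big(h(p,x(p)),h(q,x(p))\big). \tag{3}$$
*The inequality is strict whenever its right side is positive.*

*Proof.* Let $m:V\to U$ be a single-valued localization of $\mathbf M$ around $(\bar y,\bar x)$ with Lipschitz constant $\gamma$. Shrinking $U$ and replacing $V$ by $m^{-1}(U)$, we may assume that $h(p,\cdot)$ has Lipschitz constant $\lambda$ on $U$ for all $p$ in a neighborhood $Q$ of $\bar p$. Put $c=\gamma^{-1}-\lambda>0$ and define the *residual*
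$$r_p(y)=d_Y\big(y,h(p,m(y))\big),\qquad p\in Q,\ y\in V.$$
For $y,y'\in V$, the triangle inequality gives
$$\gamma^{-1}d_X(m(y),m(y'))\le d_Y(y,y')\le r_p(y)+\lambda\, d_X(m(y),m(y'))+r_p(y'),$$
and therefore
$$c\,d_X(m(y),m(y'))\le r_p(y)+r_p(y'). \tag{4}$$
By continuity of $h$ at $(\bar p,\bar x)$, we can choose a closed ball $B\subset U$ with center $\bar x$ and radius $a>0$, and shrink $Q$, so that
$$h(Q\times B)\subset V\qquad\text{and}\qquad r_p(\bar y)=d_Y(\bar y,h(p,\bar x))\le ca/2\quad\text{for } p\in Q.$$
For $p\in Q$, a point $x\in B$ then lies in $\mathbf N(p)$ exactly when $x=m(h(p,x))$.

*Estimate and uniqueness.* Let $p,q\in Q$, $x\in\mathbf N(p)\cap B$ and $x'\in\mathbf N(q)\cap B$. Apply (4), with parameter $q$, to $y=h(p,x)$ and $y'=h(q,x')$. Since $m(y)=x$, $m(y')=x'$ and $r_q(y')=0$, it reads
$$c\,d_X(x,x')\le d_Y(h(p,x),h(q,x)).$$
This is (3), and the case $p=q$ shows that $\mathbf N(p)\cap B$ has at most one point.

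*Existence.* Fix $p\in Q$ and let $\mu=\inf_V r_p$. Choose $y_n\in V$ with $r_p(y_n)\le r_p(\bar y)$ and $r_p(y_n)\to\mu$, and put $x_n=m(y_n)$. By (4) for the pair $y_n,\bar y$, we have $x_n\in B$. Hence $z_n:=h(p,x_n)$ lies in $V$, and
$$\mu\le r_p(z_n)\le\lambda\,d_X(m(y_n),m(z_n))\le\lambda\gamma\,d_Y(y_n,z_n)=\lambda\gamma\,r_p(y_n). \tag{5}$$
Thus $\mu\le\lambda\gamma\mu$, so $\mu=0$. By (4) again, $(x_n)$ is a Cauchy sequence, and it has a limit $x\in B$. Since $d_Y(y_n,h(p,x_n))\to0$, the points $y_n$ converge to $h(p,x)\in V$. Therefore $x=\lim m(y_n)=m(h(p,x))$.

Strictness follows by running the proof with a slightly smaller $\gamma$, which the hypotheses allow. ■

*Proof of Theorem 1.1.* Take $\mathbf M=(g+N_C)^{-1}$, $h(p,x)=g(x)-f(p,x)$ and $\bar y=0$. Then $\mathbf N$ is the solution mapping of (1). By (R1) and the mean value inequality, $h$ is continuous at $(\bar p,\bar x)$ and $\operatorname{lip}_xh(\bar p,\bar x)=0$. By (R2), $\operatorname{lip}\mathbf M(0\,|\,\bar x)\le L$. Choose $\gamma>L$ and $0<\lambda<\gamma^{-1}$ with $(\gamma^{-1}-\lambda)^{-1}\le L+\varepsilon$. Then (3) yields (2). ■

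The proof of Theorem 2.1 also gives an error bound. Taking $y'=h(p,x(p))$ in (4), we obtain:

**Corollary 2.1** *Under the assumptions of Theorem 2.1, and with the notation of its proof,*
$$d_X(m(y),x(p))\le(\gamma^{-1}-\lambda)^{-1}\,r_p(y)\qquad\text{for all }p\in Q,\ y\in V. \tag{6}$$

To see what has been saved, write out the contraction argument in full, using Palais's short proof of Banach's principle. Besides the choice of neighborhoods and a passage to the limit, which both proofs need, it has five steps:

1. the estimate showing that a ball is mapped into itself;
2. the contraction estimate on that ball;
3. Palais's inequality;
4. the construction of the iterates and the induction bounding their steps;
5. the comparison of fixed points for two parameters.

Here steps 1, 3 and 5 are replaced by the single inequality (4), step 2 survives as the line (5), and step 4 disappears. The earlier argument was already short, so the saving is modest. The computation that gives the constant in (3) now does nearly all the work.

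We add two remarks. The first concerns the statement. Dontchev (2003) prints (3) with a strict sign for all $p,q$. This cannot hold for $p=q$, and Theorem 2.1 gives strictness in every case where it is possible. He also calls $x(\cdot)$ lipschitzian. As $P$ carries no metric, this has to be understood in the sense of (3). Taking $p=\bar p$ in (3) shows that $x(\cdot)$ is continuous at $\bar p$. If $P$ is a metric space and $h$ is Lipschitz continuous in $p$, uniformly in $x$, near $(\bar p,\bar x)$, then (3) makes $x(\cdot)$ Lipschitz continuous near $\bar p$ in the ordinary sense. Some such hypothesis is needed: for $\mathbf M$ the identity on $\mathbb R$ and $h(p,x)=\sqrt{|p|}$, the solution is $x(p)=\sqrt{|p|}$.

The second remark explains why we count the proof of Banach's principle as part of the earlier argument. The existence assertion of that principle follows from Theorem 2.1, so a proof that cites it has cited the essential difficulty.

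**Example 2.1** Let $T$ be a contraction with constant $k<1$ on a complete metric space $(Z,d)$, and fix $z\in Z$. Let $X=Y$ be the space of sequences $x=(x_n)_{n\ge1}$ in $Z$ with $\sup_n d(x_n,z)/n<\infty$. It is complete in the metric $\sup_n d(x_n,x'_n)/n$. Let $\mathbf M$ be the identity and $\bar x=\bar y=(z,z,\dots)$. Let $P=\{1,2,\dots\}\cup\{\infty\}$ with its usual topology, and $\bar p=\infty$.

Put $h(\infty,x)=\bar x$. For finite $p$, let $h(p,x)$ have $p$-th term $Tx_p$ and all other terms equal to $z$. Each $h(p,\cdot)$ has Lipschitz constant $k$, and $d_X(h(p,\bar x),\bar x)=d(Tz,z)/p\to0$, so $h$ is continuous at $(\bar p,\bar x)$. Theorem 2.1 applies with $k<\lambda<\gamma^{-1}<1$. For large finite $p$ it gives a solution of $x=h(p,x)$, whose $p$-th term is a fixed point of $T$.

## 3. Semidifferentiability of the localization

The error bound (6) also gives a short proof of the differentiability theorem of Dontchev (2003, Theorem 3.1). In this section $X$, $Y$ and $P$ are Banach spaces.

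**Definition 3.1** *A function $\varphi$ is semidifferentiable at $u$ if $\varphi(u+w)=\varphi(u)+D\varphi(u)(w)+o(\|w\|)$ for some continuous, positively homogeneous function $D\varphi(u)$.*

**Theorem 3.1** (Dontchev, 2003) *Let $\mathbf M:Y\rightrightarrows X$ have a Lipschitz continuous single-valued localization $m$ around $(\bar y,\bar x)$ which is semidifferentiable at $\bar y$. Let $h:P\times X\to Y$ be Lipschitz continuous near $(\bar p,\bar x)$ with $h(\bar p,\bar x)=\bar y$, and let $h(\cdot,\bar x)$ be semidifferentiable at $\bar p$ with semiderivative $A$. Suppose that*
$$\operatorname{lip}\mathbf M(\bar y\,|\,\bar x)\cdot\operatorname{lip}_xh(\bar p,\bar x)=0.$$
*Then $\mathbf N$ has a Lipschitz continuous single-valued localization $x(\cdot)$ around $(\bar p,\bar x)$ which is semidifferentiable at $\bar p$, and $Dx(\bar p)=Dm(\bar y)\circ A$.*

*Proof.* Put $\gamma_0=\operatorname{lip}\mathbf M(\bar y\,|\,\bar x)+1$ and let $0<\varepsilon\le1/2$. Both moduli are finite and one of them is zero, so Theorem 2.1 applies with some $\gamma\le\gamma_0$ and $\lambda$ satisfying $\gamma\lambda\le\varepsilon$. In particular $(\gamma^{-1}-\lambda)^{-1}\le2\gamma_0$. By (3), the resulting localization $x(\cdot)$ is Lipschitz continuous near $\bar p$. Different choices of $\varepsilon$ therefore give the same function near $\bar p$.

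Since $A$ is continuous and positively homogeneous, there is a $K$ with $\|A(w)\|\le K\|w\|$ for all $w$. For small $w$, put $p=\bar p+w$ and $y=\bar y+A(w)$. Then
$$r_p(y)\le\|y-h(p,\bar x)\|+\lambda\|\bar x-m(y)\|\le o(\|w\|)+\varepsilon K\|w\|,$$
and (6) gives $\|x(p)-m(y)\|\le2\gamma_0\varepsilon K\|w\|+o(\|w\|)$. As $\varepsilon$ is arbitrary,
$$x(\bar p+w)=m(\bar y+A(w))+o(\|w\|)=\bar x+Dm(\bar y)(A(w))+o(\|w\|).$$
The function $Dm(\bar y)\circ A$ is continuous and positively homogeneous, so it is the semiderivative of $x(\cdot)$ at $\bar p$. ■
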